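# Any Stream, Still Stable: Sharp Guarantees for Lifelong Normalization without Drift Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Editors that survive long sequences of model edits rely on **Lifelong Normalization (LN)**, which normalizes value gradients by their running statistics. Ma et al. (2026) proved that LN with full whitening and ridge regression gives bounded updates with decaying bias. Their analysis assumes Gaussian gradients whose moments drift summably, and it gives orthogonality only when the edit directions are already weakly correlated. We prove norm and interference bounds for the same editor on **every edit stream**, including adversarial ones, and we bound the total displacement of the weights. Interference and displacement are governed by the dimension-free constant
$$\Lambda(\kappa)=\frac{\kappa-1}{\operatorname{AGM}(1,\sqrt\kappa)^2}\sim\frac{\log^2\kappa}{\pi^2},$$
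where $\kappa$ is the spectral range of the running scatter matrix. This constant is **optimal** for every $\kappa$ and every batch size. Diagonal normalization needs a constant of at least $\kappa-1$. For random streams we also prove per-step bounds without Gaussianity or a drift assumption, and we characterize when the bias decays. Under the earlier hypotheses, the mean squared cosine between two updates is asymptotically at most the batch size divided by the layer width, however the edits are correlated.

## 1. Introduction

Lifelong Model Editing (LME) keeps a language model current by writing one batch of facts after another into its weights. Later updates may undo earlier ones, and their sum may carry the model far from where it began. UltraEdit (Gu et al., 2025) and RLEdit (Li et al., 2025) resist both effects in practice, and both normalize gradients by running statistics.

Ma et al. (2026) analyzed this mechanism and proposed StableEdit, which whitens with the full running covariance. Their main result (their Theorem 3.8) gives bias decay, bounded update norms and a formula for the interference between steps. It leaves three points open.

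First, the gradient moments are assumed to change by $O(t^{-1-\epsilon})$ at step $t$. The editor itself causes these changes, and its step size does not decay. Second, the leading term of the interference formula is not bounded, so orthogonality needs a further hypothesis on the edits. Third, the theorem controls the accumulated change of the weights only through a sum of per-step norms. We therefore ask:

> **Q1.** *What does LN guarantee when nothing is assumed about drift or about correlations between edits, and what are the best constants?*

The answer is that accurate tracking is not needed to control norms or interference. A direction that the gradients use repeatedly is recorded in the running covariance and is then damped. Hence no direction can collect much normalized energy, whatever process generates the gradients. We develop this observation in three ways.

- **On every stream,** we bound update norms, interference and cumulative displacement (Theorem 3.5). The tool is an exact operator-norm form of the elliptical potential lemma (Theorem 3.1).
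- **On random streams,** we obtain the bias and norm conclusions of Ma et al. under weaker hypotheses, and we bound the interference itself (Theorem 3.6). We also show that the editing loop can violate their drift assumption at every step size (Proposition 4.2).
- **For optimality,** we construct streams that attain our constants and separate full whitening from diagonal normalization (Section 5).

## 2. Preliminaries

### 2.1. Lifelong Model Editing

Fix an editable matrix $W_t\in\mathbb R^{d\times d_h}$. Other layers may be edited at the same time. At step $t$, a batch of $n$ edits supplies hidden states $H_t\in\mathbb R^{d_h\times n}$ and value gradients $V_t=[v_t^1,\dots,v_t^n]\in\mathbb R^{d\times n}$. The editor then sets $W_t=W_{t-1}+\Delta_t$. A *stream* is any sequence $(H_t,V_t)_{t\ge1}$, and it may depend on the earlier weights in any way.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\cos(A,B)=\langle A,B\rangle/(\|A\|_F\|B\|_F)$. The all-ones vector is $\mathbf 1$, and $0/0=0$.

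### 2.2. Lifelong Normalization Strategy

Let $\bar v_t$ be the batch mean, $S_t=\sum_i(v_t^i-\bar v_t)(v_t^i-\bar v_t)^\top$, and $\delta_t=\bar v_t-m_{t-1}$. Starting from $m_0=0$ and $\Psi_0=\epsilon_0I$ with $\epsilon_0>0$, LN maintains
$$m_t=m_{t-1}+\frac{\delta_t}{t},\qquad \Psi_t=\Psi_{t-1}+S_t+n\,\frac{t-1}{t}\,\delta_t\delta_t^\top. \tag{1}$$
These are the usual pooling formulas. Thus $m_t$ is the mean of all gradients so far, and
$$\Psi_t=\epsilon_0I+\sum_{s\le t}\sum_{i\le n}(v_s^i-m_t)(v_s^i-m_t)^\top. \tag{2}$$
With $\nu_t=nt-d-1$ and $\hat\Sigma_t=\Psi_t/\nu_t$, the update is
$$\Delta_t=-\gamma\tilde V_t\Phi_t,\qquad \tilde V_t=\hat\Sigma_t^{-1/2}(V_t-m_t\mathbf 1^\top),\qquad \Phi_t=D_tH_t^\top(H_tH_t^\top+\lambda I)^{-1}. \tag{3}$$
Here $\gamma,\lambda>0$, and the diagonal matrix $D_t$ holds the squared norms of the standardized hidden states. Ma et al. also test $D_t=I$, for which $\|\Phi_t\|^2\le1/(4\lambda)$. Our upper bounds hold for any $D_t$. All statements about $\hat\Sigma_t$ and $\Delta_t$ concern steps with $t\ge2$ and $\nu_t>0$.

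**The existing guarantee.** For random edits, let $\mu_t$ and $\Sigma_t$ be the mean and covariance of $v_t^i$ given the past. Put
$$b_t=\hat\Sigma_t^{-1/2}(\mu_t-m_t),\qquad \Delta_t^{\rm bias}=-\gamma\, b_t\mathbf 1^\top\Phi_t,\qquad \Delta_t^{\rm spec}=\Delta_t-\Delta_t^{\rm bias}.$$
Ma et al. take i.i.d. edits and use four conditions.

- **(C1)** The gradient is Lipschitz in $W$, its second moment is at most $M$, and $\sigma_-I\preceq\Sigma_t\preceq\sigma_+I$.
- **(C2)** The gradients are conditionally Gaussian. This is their working model, and their proof uses it.
- **(C3)** $\|\mu_t-\mu_{t-1}\|=O(t^{-1-\epsilon/2})$ and $\|\Sigma_t-\Sigma_{t-1}\|=O(t^{-1-\epsilon'})$ for some $\epsilon,\epsilon'>0$.
- **(C4)** $\Phi_t$ and $\hat\Sigma_t^{-1}$ have uniformly bounded fourth moments.

They show that $\mathbb E\|\Delta_t^{\rm bias}\|_F^2\le C\,\mathbb E\|m_t-\mu_t\|^2$ and that $\mathbb E\|\Delta_t^{\rm spec}\|_F^2$ is bounded. They also express $\mathbb E\langle\Delta_t,\Delta_k\rangle$, up to $o(1)$, as a correlation between instance-specific directions.

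## 3. Analysis of Lifelong Normalization under Arbitrary Drift

We first show that whitening spreads the gradients over many directions on every stream (Section 3.1). We then identify what the running statistics estimate when the distribution keeps moving (Section 3.2). Section 3.3 turns both facts into guarantees for the updates. All proofs are in Appendix A.

### 3.1. Isotropy of the Normalized Gradients

For $\kappa\ge1$ define
$$\Lambda(\kappa)=(\kappa-1)\left(\frac2\pi\int_0^{\pi/2}\frac{d\theta}{\sqrt{1+(\kappa-1)\sin^2\theta}}\right)^2. \tag{4}$$
By Gauss's formula for the arithmetic–geometric mean, this is the expression in the abstract.

**Theorem 3.1 (Operator Potential Inequality).** *Let $a>0$, and let $aI\preceq A_0\preceq A_1\preceq\dots\preceq A_N\preceq\kappa aI$ be symmetric matrices of any size. Then*
$$\sum_{t=1}^NA_t^{-1/2}(A_t-A_{t-1})A_t^{-1/2}\preceq\Lambda(\kappa)\,I.$$
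*The function $\Lambda$ is increasing, satisfies $\Lambda(\kappa)\le\pi^{-2}\log^2(34\kappa)$, and is asymptotic to $\pi^{-2}\log^2\kappa$ as $\kappa\to\infty$.*

For commuting matrices the sum is at most $(\log\kappa) I$. The best general bound we know of is $O(1+\log(d\kappa)\log\kappa)$, due to Xie et al. (2025, Lemma 3.3). Theorem 3.1 removes the dimension. Theorem 5.1 shows that its constant is exact, so the second logarithm is necessary.

A *window* is a range of steps $r<t\le T$ with $r\ge1$ and $\nu_{r+1}>0$. Its *spectral range* and *effective dimension* are
$$\kappa=\frac{\lambda_{\max}(\Psi_T)}{\lambda_{\min}(\Psi_r)},\qquad d_{\rm eff}=\frac r{r+1}\operatorname{tr}\big(I-\Psi_T^{-1}\Psi_r\big).$$
Both can be computed from the editor's own statistics. When a window is fixed, $\sum_t$ runs over it.

**Corollary 3.2 (Isotropy).** *On every stream and window, $G=\sum_t\nu_t^{-1}\tilde V_t\tilde V_t^\top$ satisfies*
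$$G\preceq\Lambda(\kappa)I,\qquad d_{\rm eff}\le\operatorname{tr}G\le\log\frac{\det\Psi_T}{\det\Psi_r}\le d\log\kappa.$$

### 3.2. Tracking without a Drift Assumption

Statements about individual steps need some randomness. We use the following model for them.

**Assumption 3.3 (Sampling).** *The process is adapted to a filtration $(\mathcal F_t)$. Given $\mathcal F_{t-1}$, the columns of $V_t$ are i.i.d. with mean $\mu_t$ and covariance $\Sigma_t\succeq\sigma_-I$, where $\sigma_->0$. The conditional moments of $\|v_t^i\|$ of orders two and four are at most $M$ and $M_4$.*

The moments $\mu_t,\Sigma_t$ may depend on the past and may jump at every step. Conditions (C1) and (C2) imply the assumption with $M_4=3M^2$. Below, $c$ and $C$ denote positive constants that may depend on the model parameters but not on time.

Define the pooled moments
$$\bar\mu_t=\frac1t\sum_{s\le t}\mu_s,\qquad \Gamma_t=\frac1t\sum_{s\le t}\Big(\Sigma_s+(\mu_s-\bar\mu_t)(\mu_s-\bar\mu_t)^\top\Big).$$
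They are $\mathcal F_{t-1}$-measurable, with $\Gamma_t\succeq\sigma_-I$ and $\operatorname{tr}\Gamma_t\le M$.

**Theorem 3.4 (Pooled Tracking).** *Under Assumption 3.3,*
$$\mathbb E\|m_t-\bar\mu_t\|^4\le\frac C{t^2},\qquad \mathbb E\|\hat\Sigma_t-\Gamma_t\|_F^2\le\frac Ct,\qquad \mathbb P\big(\hat\Sigma_t\not\succeq cI\big)\le Ce^{-ct}.$$
*Every moment of $\|\hat\Sigma_t^{-1}\|$ is bounded uniformly in $t$.*

Thus the inverse-covariance half of (C4) holds automatically.

Put $\eta_t=\mu_t-\bar\mu_t$. We call the stream *slowly varying* if $\eta_t\to0$ and $\Sigma_t-\Gamma_t\to0$ in probability. Per-step drift $o(1/t)$ is enough for this, because the moments are bounded and
$$\|\eta_t\|\le\frac1t\sum_{s\le t}\|\mu_t-\mu_s\|\le\frac1t\sum_{j=2}^t(j-1)\|\mu_j-\mu_{j-1}\|, \tag{5}$$
with the same estimate for the covariances. In particular, (C3) implies slow variation. The error $\mathbb E\|\hat\Sigma_t-\Sigma_t\|$ then tends to zero, whereas the bound in Theorem 3.6 of Ma et al. tends to a positive constant.

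### 3.3. From Isotropy to Stable Updates

Our first main theorem is deterministic.

**Theorem 3.5 (Parameter Updates on Every Stream).** *On every stream and window, the updates (3) have the following properties.*

**(a) Bounded Norm:**
$$\sum_t\frac{\|\Delta_t\|_F^2}{\nu_t\|\Phi_t\|^2}\le\gamma^2\log\frac{\det\Psi_T}{\det\Psi_r}.$$

**(b) Bounded Interference:** *For every $Z\in\mathbb R^{d\times d_h}$, and in particular for every past or future update $Z=\Delta_k$,*
$$\sum_t\frac{\langle Z,\Delta_t\rangle^2}{\nu_t\|\Phi_t\|_F^2}\le\gamma^2\Lambda(\kappa)\|Z\|_F^2.$$

**(c) Bounded Displacement:** *For every input $h\in\mathbb R^{d_h}$,*
$$\|(W_T-W_r)h\|^2\le\gamma^2\Lambda(\kappa)\sum_t\nu_t\|\Phi_th\|^2.$$
*Consequently $\|W_T-W_r\|_F^2\le\gamma^2\Lambda(\kappa)\sum_t\nu_t\|\Phi_t\|_F^2$.*

**(d) Near-Orthogonality:** *Suppose that $d_{\rm eff}>0$, and that at each step at least one of $\Phi_t,\tilde V_t$ has rank $n$ and condition number at most $\chi$. Let $p_t$ be the probability weights proportional to $\|\tilde V_t\|_F^2/\nu_t$. Then for every $Z$,*
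$$\sum_tp_t\cos^2(Z,\Delta_t)\le\frac{n\chi^2\Lambda(\kappa)}{d_{\rm eff}}.$$

To read these bounds, take $D_t=I$, $T=2r$ and $\|Z\|_F=1$. Parts (a)–(c) give
$$\frac1r\sum_t\|\Delta_t\|_F^2\le\frac{\gamma^2nd\log\kappa}{2\lambda},\qquad \max\Big\{\frac1r\sum_t\langle Z,\Delta_t\rangle^2,\ \Big\|\frac1r\sum_t\Delta_t\Big\|_F^2\Big\}\le\frac{\gamma^2n^2\Lambda(\kappa)}{2\lambda}.$$
The energy of an update may be proportional to $d$. The bounds on its component along a fixed direction, and on the part that accumulates, have no such factor. When $h$ is the hidden state of an earlier edit, (c) bounds how far later edits move the value stored for it.

Our second main theorem concerns individual steps. Let
$$J_t=\Gamma_t^{-1/2}(\Sigma_t+\eta_t\eta_t^\top)\Gamma_t^{-1/2}.$$
This matrix compares the current distribution with the pooled one. It is uniformly bounded, and on slowly varying streams $\mathbb E\operatorname{tr}J_t\to d$ and $\mathbb E\|J_t\|\to1$.

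**Theorem 3.6 (Parameter Updates at Individual Steps).** *Under Assumption 3.3, the following hold as $t\to\infty$.*

**(a) Bias Decay:** *$\mathbb E\|b_t\|^2\to0$ if and only if $\eta_t\to0$ in probability. If $\sup_t\mathbb E\|\Phi_t\|_F^4<\infty$, then*
$$\mathbb E\|\Delta_t^{\rm bias}\|_F^2\le C\big((\mathbb E\|\eta_t\|^4)^{1/2}+t^{-1}\big).$$

**(b) Bounded Norm:** *$\mathbb E\big[\|\Delta_t\|_F^2/\|\Phi_t\|^2\big]\le\gamma^2n\,\mathbb E\operatorname{tr}J_t+o(1)$. If $\sup_t\mathbb E\|\Phi_t\|_F^4<\infty$, then $\mathbb E\|\Delta_t\|_F^2$ and $\mathbb E\|\Delta_t^{\rm spec}\|_F^2$ are uniformly bounded.*

**(c) Bounded Interference:** *Uniformly in $k<t$,*
$$\mathbb E\,\frac{\langle\Delta_k,\Delta_t\rangle^2}{\|\Delta_k\|_F^2\,\|\Phi_t\|_F^2}\le\gamma^2n\,\mathbb E\|J_t\|+o(1).$$

**(d) Near-Orthogonality:** *If the stream is slowly varying and conditionally Gaussian, then for arbitrary hidden states*
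$$\limsup_{t\to\infty}\ \sup_{k<t}\ \mathbb E\cos^2(\Delta_k,\Delta_t)\le\frac nd.$$

**Comparison with Ma et al.** Their proof treats $\mu_t$ as deterministic. In that case $\mathbb E\|m_t-\mu_t\|^2\ge\|\eta_t\|^2+d\sigma_-/(nt)$. Hence (a) and (b) give their first two conclusions without Gaussianity, Lipschitz continuity, (C3) or the inverse-covariance condition. If (C3) does hold, (5) gives the bias rate $O(t^{-1}+t^{-\epsilon})$ in place of their $O(t^{-1}\log t+t^{-\epsilon})$.

When $\eta_t\to0$ and $\Phi_t$ has bounded fourth moments, parts (a) and (b) and Cauchy–Schwarz give
$$\mathbb E\langle\Delta_t,\Delta_k\rangle=\mathbb E\langle\Delta_t^{\rm spec},\Delta_k^{\rm spec}\rangle+o(1)\qquad(t,k\to\infty).$$
This is the reduction behind their third conclusion. They rewrite the remaining term as a correlation, while (c) and (d) bound the interference without any hypothesis on that correlation. For their experimental sizes, $n=100$ and $d=4096$, the bound in (d) is below $0.025$.

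## 4. Closing the Loop

In an actual run, each update changes the distribution of the next gradients. Theorem 3.5 already allows this feedback. It remains to control the quantities in its bounds using properties of the network alone.

**Corollary 4.1 (Closed-Loop Guarantee).**

*(a) If $\mathbb E\|v_t^i\|^2\le M$ for all $t,i$, then $\kappa\le1+nTM/(\delta\epsilon_0)$ with probability at least $1-\delta$.*

*(b) Under Assumption 3.3, put $K=M/(d\sigma_-)$ and $T=2r$. With probability $1-O(1/r)$,*
$$\kappa\le3dK,\qquad d_{\rm eff}\ge\frac d{3K},\qquad \log\frac{\det\Psi_T}{\det\Psi_r}\le d\log(3K).$$

A second moment alone therefore makes $\Lambda(\kappa)$ polylogarithmic in the horizon. Under Assumption 3.3, it is $O(\log^2(3dK))$ on doubling windows, and the bound in Theorem 3.5(d) is at most $3K\chi^2\Lambda(3dK)\,n/d$. These statements hold for every step size.

One might hope instead to close the loop by deriving (C3) from bounded updates. The next result rules this out.

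**Proposition 4.2 (The Loop Need Not Be Trackable).** *Let $d=d_h=n=1$ and $H_t=D_t=1$. Take the loss $\ell(\xi;u)=\xi u-\cos u$ with i.i.d. edits $\xi_t\sim\mathcal N(0,1)$. Then (C1), (C2) and (C4) hold, but for all $\gamma,\lambda>0$,*
$$\liminf_{t\to\infty}\mathbb E(\mu_{t+1}-\mu_t)^2>0,\qquad \liminf_{t\to\infty}\mathbb E(\Delta_t^{\rm bias})^2>0.$$

Bias decay can thus fail in a run to which all of our drift-free bounds apply.

## 5. Optimality

**Theorem 5.1 (Exact Worst Case).** *Fix $n\ge1$, $\kappa_0>1$ and $\varepsilon>0$. There exist a dimension $d$, a stream and a window with $\kappa\le\kappa_0$ such that*
$$\frac{\|W_T-W_r\|_F^2}{\gamma^2\sum_t\nu_t\|\Phi_t\|_F^2}\ge\Lambda(\kappa_0)-\varepsilon.$$
*Hence $\Lambda$ is the best dimension-free constant in Theorem 3.1 and in Theorem 3.5(b) and (c). If $\hat\Sigma_t$ is replaced by its diagonal in (3), the ratio on the same stream is at least $\kappa_0-1-\varepsilon$.*

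This gives a worst-case reason to prefer full whitening: the constant falls from at least linear in $\kappa$ to a squared logarithm.

**Proposition 5.2 (Exact Per-Step Constants).** *Let $n\le d$ and $D_t=I$, and let the gradients be i.i.d. $\mathcal N(0,I)$.*

*(a) Each of the limits $\gamma^2nd$, $\gamma^2n$ and $n/d$ in Theorem 3.6(b), (c) and (d) is attained by some adapted choice of hidden states.*

*(b) If $H_t=V_t$, then (C1)–(C4) hold. As $t,k\to\infty$ with $t\ne k$, the ratio $\mathbb E\langle\Delta_t,\Delta_k\rangle/\mathbb E\|\Delta_t\|_F^2$ has a positive limit. This limit tends to $n/d$ as $\lambda\to0$.*

So a longer history does not by itself send interference to zero, even without drift. The small parameter is $n/d$.

## 6. Related Work

**Theory of Sequential Editing.** Running normalization appears in MEND (Mitchell et al., 2022), MALMEN (Tan et al., 2024), RLEdit and UltraEdit. The editor (3) and its bias decomposition are those of Ma et al. (2026), the closest earlier work. For locate-then-edit methods, M. Liu et al. (2026) study norm growth under empirical scaling assumptions. B. Liu et al. (2026) prove linear, logarithmic and constant bounds on weight growth for three classes of such methods, assuming bounded keys and residuals. Those results concern different update rules.

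**Potential Inequalities.** The log-determinant bound in Corollary 3.2 is the classical elliptical potential argument (Lai and Wei, 1982; see Carpentier et al., 2020), and Theorem 3.5(a) is a direct application of it. Xie et al. (2025) bounded the operator norm of the same sum in order to analyze adaptive optimizers. Our proof of Theorem 3.1 combines two standard tools, the resolvent identity and the integral formula for the inverse square root. The matching construction uses a theorem of Sparre Andersen (1954). The role of the arcsine law in it was suggested by the spectral theory of the finite Hilbert transform (Koppelman and Pincus, 1959), which the proof does not use.

## 7. Conclusion

Full whitening controls update norms, interference and displacement on every edit stream, and $\Lambda(\kappa)$ is the exact dimension-free constant for the last two. Bias decay is a separate phenomenon, which requires the current gradient mean to approach its historical average.

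Our results concern the geometry of the updates in (3). They do not address edit accuracy, hypernetworks or the eigenvalue flooring used in implementations, and we report no experiments. The displacement bound still grows with the horizon, and Theorem 3.5(d) is informative only when $d_{\rm eff}>n\chi^2\Lambda(\kappa)$.

## A. Theoretical Proofs and Derivations

### A.1. Proof of Theorem 3.1

The sum is invariant under scaling, so take $a=1$. Put $X_t=A_t-A_{t-1}$ and $R_t=R_t(s)=(A_t+sI)^{-1}$ for $s\ge0$. The resolvent identity gives $R_{t-1}-R_t=R_tX_tR_{t-1}=R_{t-1}X_tR_t$. Substituting the second form into the first,
$$R_{t-1}-R_t=R_tX_tR_t+R_tX_tR_{t-1}X_tR_t\succeq R_tX_tR_t.$$
Summing over $t$, we get for every unit vector $u$
$$\sum_{t=1}^N\|X_t^{1/2}R_t(s)u\|^2\le u^\top(R_0-R_N)u\le\frac1{1+s}-\frac1{\kappa+s}.$$

We have $A_t^{-1/2}=\pi^{-1}\int_0^\infty R_t(s)\,s^{-1/2}ds$. Apply the triangle inequality for integrals to the stacked vector $(X_t^{1/2}A_t^{-1/2}u)_{t\le N}$:
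$$\Big(\sum_{t=1}^N\|X_t^{1/2}A_t^{-1/2}u\|^2\Big)^{1/2}\le\frac1\pi\int_0^\infty\sqrt{\frac{\kappa-1}{s(1+s)(\kappa+s)}}\,ds.$$
The substitution $s=\cot^2\theta$ shows that the right side equals $\sqrt{\Lambda(\kappa)}$. This proves the inequality. The integrand increases with $\kappa$, so $\Lambda$ is increasing.

The substitution $s\mapsto\kappa/s$ exchanges the integrals over $(0,\sqrt\kappa)$ and $(\sqrt\kappa,\infty)$. Hence
$$\pi\sqrt{\Lambda(\kappa)}=2\int_0^{\sqrt\kappa}\sqrt{\frac{\kappa-1}{\kappa+s}}\ \frac{ds}{\sqrt{s(1+s)}}.$$
The first factor in the integrand is at most $1$, and it tends to $1$ uniformly as $\kappa\to\infty$. Without it, the right side equals $4\operatorname{arsinh}(\kappa^{1/4})$. This is asymptotic to $\log\kappa$ and is at most $\log((1+\sqrt2)^4\kappa)\le\log(34\kappa)$. ∎

### A.2. Proof of Corollary 3.2

Let $U_t=V_t-m_t\mathbf 1^\top$ and $X_t=\Psi_t-\Psi_{t-1}$. Since $\bar v_t-m_t=\frac{t-1}t\delta_t$,
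$$U_tU_t^\top=S_t+n\Big(\frac{t-1}t\Big)^2\delta_t\delta_t^\top.$$
Comparing with (1) gives $\frac r{r+1}X_t\preceq U_tU_t^\top\preceq X_t$ in the window. Since $G=\sum_t\Psi_t^{-1/2}U_tU_t^\top\Psi_t^{-1/2}$, Theorem 3.1 gives $G\preceq\Lambda(\kappa)I$.

Apply $1-x\le-\log x$ to the eigenvalues of $\Psi_t^{-1}\Psi_{t-1}$. This gives $\operatorname{tr}(\Psi_t^{-1}X_t)\le\log(\det\Psi_t/\det\Psi_{t-1})$, which telescopes to the upper trace bound. For the lower bound, $\Psi_t^{-1}\succeq\Psi_T^{-1}$ gives
$$\operatorname{tr}G\ge\frac r{r+1}\sum_t\operatorname{tr}(\Psi_T^{-1}X_t)=d_{\rm eff}.\qquad∎$$

### A.3. Proof of Theorem 3.4

**Mean.** The vector $t(m_t-\bar\mu_t)=\sum_{s\le t}(\bar v_s-\mu_s)$ is a martingale whose increments are bounded in $L^4$. Burkholder's inequality for real martingale differences states that $\mathbb E(\sum_sx_s)^4\le C\,\mathbb E(\sum_sx_s^2)^2$. Applied to each coordinate, it bounds the fourth moment of this vector by $Ct^2$.

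**Covariance.** By (2),
$$\frac{\Psi_t}{nt}-\Gamma_t=\frac{\epsilon_0I}{nt}+\frac1{nt}\sum_{s,i}\big(v_s^iv_s^{i\top}-\Sigma_s-\mu_s\mu_s^\top\big)-\big(m_tm_t^\top-\bar\mu_t\bar\mu_t^\top\big).$$
The middle term is an average of martingale differences bounded in $L^2$. The last term has Frobenius norm at most $\|m_t-\bar\mu_t\|^2+2\sqrt M\|m_t-\bar\mu_t\|$. Therefore
$$\mathbb E\|\Psi_t/(nt)-\Gamma_t\|_F^2\le C/t. \tag{6}$$
The same bound holds for $\hat\Sigma_t$, because $nt/\nu_t=1+O(1/t)$.

**Lower tail.** Put $z_s^i=(v_s^i,1)\in\mathbb R^{d+1}$. For a unit vector $(u,a)$,
$$\mathbb E\big[(u^\top v_s^i+a)^2\mid\mathcal F_{s-1}\big]\ge\sigma_-\|u\|^2+(u^\top\mu_s+a)^2\ge4c_0.$$
Here $4c_0>0$ is the minimum of the middle expression over the compact set of unit $(u,a)$ and $\|\mu_s\|\le\sqrt M$.

Choose $R$ so large that $\mathbb E[\|z_s^i\|^4\mid\mathcal F_{s-1}]/R^2\le2c_0$. The bounded matrices $z_s^iz_s^{i\top}\mathbb I\{\|z_s^i\|\le R\}$ then have conditional mean at least $2c_0I$. Apply the Azuma–Hoeffding inequality to each of the $(d+1)^2$ entries of their centered sum. Outside an event of probability $Ce^{-ct}$, we get
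$$\sum_{s\le t}\sum_iz_s^iz_s^{i\top}\succeq c_0nt\,I.$$
Testing this on $(u,-u^\top m_t)$ and using (2) gives $\Psi_t\succeq c_0ntI$. Hence $\hat\Sigma_t\succeq c_0I$.

Finally, $\|\hat\Sigma_t^{-1}\|\le nt/\epsilon_0$ always holds. The exceptional event therefore contributes a bounded amount to each moment. ∎

### A.4. Proof of Theorem 3.5

**Part (a).** Use $\|\Delta_t\|_F\le\gamma\|\tilde V_t\|_F\|\Phi_t\|$ and the upper bound on $\operatorname{tr}G$.

**Part (b).** By Cauchy–Schwarz,
$$|\langle Z,\Delta_t\rangle|=\gamma|\langle\tilde V_t^\top Z,\Phi_t\rangle|\le\gamma\|\tilde V_t^\top Z\|_F\|\Phi_t\|_F. \tag{7}$$
By Corollary 3.2,
$$\sum_t\nu_t^{-1}\|\tilde V_t^\top Z\|_F^2=\operatorname{tr}(Z^\top GZ)\le\Lambda(\kappa)\|Z\|_F^2. \tag{8}$$
Together these prove (b).

**Part (c).** For a unit vector $u$,
$$|u^\top(W_T-W_r)h|^2=\gamma^2\Big|\sum_t(\tilde V_t^\top u)^\top\Phi_th\Big|^2\le\gamma^2\,(u^\top Gu)\sum_t\nu_t\|\Phi_th\|^2.$$
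Maximize over $u$. Summing over an orthonormal basis of inputs $h$ gives the Frobenius bound.

**Part (d).** Let $s_{\min}$ denote the $n$th singular value. If $\Phi_t$ satisfies the hypothesis, then
$$\|\tilde V_t\Phi_t\|_F^2\ge\|\tilde V_t\|_F^2\,s_{\min}(\Phi_t)^2\ge\frac{\|\tilde V_t\|_F^2\|\Phi_t\|_F^2}{n\chi^2}.$$
If $\tilde V_t$ satisfies it, the same final bound follows with the roles exchanged. For $\|Z\|_F=1$, (7) now gives
$$\cos^2(Z,\Delta_t)\le n\chi^2\,\frac{\|\tilde V_t^\top Z\|_F^2}{\|\tilde V_t\|_F^2}.$$
Multiply by $p_t=\|\tilde V_t\|_F^2/(\nu_t\operatorname{tr}G)$ and sum. Then use (8) and $\operatorname{tr}G\ge d_{\rm eff}$. ∎

### A.5. Proof of Theorem 3.6

**Lemma A.1.** *Let $Y_t=\Gamma_t^{-1/2}(V_t-\bar\mu_t\mathbf 1^\top)$. Under Assumption 3.3,*
$$\mathbb E\|\tilde V_t\|_F^4\le C,\qquad \mathbb E\|b_t\|^4\le C\big(\mathbb E\|\eta_t\|^4+t^{-2}\big).$$
*Moreover, $\tilde V_t-Y_t\to0$ and $b_t-\Gamma_t^{-1/2}\eta_t\to0$ in $L^2$.*

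*Proof.* On the event $\hat\Sigma_t\succeq cI$, both moment bounds follow from the fourth-moment assumption and the mean bound in Theorem 3.4.

For the complement, (2) implies $\|\Psi_t^{-1/2}(v_s^i-m_t)\|\le1$ for all $s\le t$. Hence $\|\tilde V_t\|_F^2\le n\nu_t$. Writing $\mu_t-m_t=(\mu_t-v_s^1)+(v_s^1-m_t)$ for $s=1,2$, we also get
$$\|b_t\|\le\sqrt{\nu_t}\,\big(1+\epsilon_0^{-1/2}(\sqrt M+\omega)\big),\qquad \omega=\min\{\|v_1^1\|,\|v_2^1\|\}.$$
Here $\mathbb E\omega^8\le\mathbb E[\|v_1^1\|^4\|v_2^1\|^4]\le M_4^2$. By Cauchy–Schwarz, the complement contributes an exponentially small amount to both fourth moments.

The matrices $\Gamma_t$ lie in a fixed compact set of positive definite matrices. So Theorem 3.4 gives $\hat\Sigma_t^{-1/2}-\Gamma_t^{-1/2}\to0$ and $m_t-\bar\mu_t\to0$ in probability. The two differences in the lemma therefore tend to zero in probability. They are bounded in $L^4$, so they tend to zero in $L^2$. ∎

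**Part (a).** The equivalence follows from Lemma A.1, since $\sigma_-I\preceq\Gamma_t\preceq MI$ and $\|\eta_t\|\le2\sqrt M$. For the rate, apply Cauchy–Schwarz to
$$\|\Delta_t^{\rm bias}\|_F^2\le\gamma^2n\|b_t\|^2\|\Phi_t\|_F^2.$$

**Part (b).** Since $\Gamma_t$ and $\bar\mu_t$ are $\mathcal F_{t-1}$-measurable, $\mathbb E[Y_tY_t^\top\mid\mathcal F_{t-1}]=nJ_t$. Thus $\mathbb E\|\tilde V_t\|_F^2=n\,\mathbb E\operatorname{tr}J_t+o(1)$, which proves the first claim. Also,
$$\mathbb E\|\Delta_t\|_F^2\le\gamma^2\big(\mathbb E\|\tilde V_t\|_F^4\ \mathbb E\|\Phi_t\|_F^4\big)^{1/2}\le C.$$
The bound for $\Delta_t^{\rm spec}$ follows from this and (a).

**Part (c).** The matrix $Z=\Delta_k/\|\Delta_k\|_F$ is $\mathcal F_{t-1}$-measurable, and $\|Z\|_F\le1$. Hence
$$\mathbb E\|Y_t^\top Z\|_F^2=n\,\mathbb E\operatorname{tr}(Z^\top J_tZ)\le n\,\mathbb E\|J_t\|.$$
By Lemma A.1, replacing $Y_t$ by $\tilde V_t$ changes the left side by $o(1)$, uniformly in $Z$. Now apply (7).

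**Part (d).** We may assume $n\le d$. The matrix $\Xi_t=\Sigma_t^{-1/2}(V_t-\mu_t\mathbf 1^\top)$ is standard Gaussian and independent of $\mathcal F_{t-1}$. We have
$$Y_t=\Gamma_t^{-1/2}\Sigma_t^{1/2}\Xi_t+\Gamma_t^{-1/2}\eta_t\mathbf 1^\top.$$
Slow variation and Lemma A.1 therefore give $\tilde V_t-\Xi_t\to0$ in probability.

Let $Q(A)$ be the orthogonal projector onto the column space of $A$. The map $Q$ is bounded, and it is continuous at matrices of rank $n$. The law of $\Xi_t$ does not depend on $t$ and is concentrated on such matrices. The continuous mapping theorem gives $\mathbb E\|Q(\tilde V_t)-Q(\Xi_t)\|\to0$. Rotation invariance gives $\mathbb EQ(\Xi_t)=(n/d)I$.

Take $Z$ as in (c). Since $\Delta_t=Q(\tilde V_t)\Delta_t$, Cauchy–Schwarz gives $\cos^2(Z,\Delta_t)\le\operatorname{tr}(Z^\top Q(\tilde V_t)Z)$. Since $Z$ is independent of $\Xi_t$,
$$\mathbb E\cos^2(\Delta_k,\Delta_t)\le\frac nd+\mathbb E\|Q(\tilde V_t)-Q(\Xi_t)\|.\qquad∎$$

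### A.6. Proof of Corollary 4.1

**Part (a).** We have $\Psi_r\succeq\epsilon_0I$. By (2), $\lambda_{\max}(\Psi_T)\le\epsilon_0+\sum_{s\le T}\sum_i\|v_s^i\|^2$. Apply Markov's inequality.

**Part (b).** A scatter matrix increases when points are added. Applied to the points $\mu_s$, this gives
$$2r\Gamma_{2r}-r\Gamma_r\succeq\sum_{r<s\le2r}\Sigma_s\succeq r\sigma_-I.$$
By (6) and Chebyshev's inequality, with probability $1-O(1/r)$,
$$\Psi_r\succeq0.9\,nr\sigma_-I,\qquad \Psi_{2r}-\Psi_r\succeq0.9\,nr\sigma_-I,\qquad \operatorname{tr}\Psi_{2r}\le2.1\,nrM.$$
These give the bound on $\kappa$. The determinant bound follows from $\det\Psi_{2r}\le(\operatorname{tr}\Psi_{2r}/d)^d$. Finally, $\operatorname{tr}\Psi_{2r}^{-1}\ge d^2/\operatorname{tr}\Psi_{2r}$, so for $r\ge4$
$$d_{\rm eff}\ge\frac r{r+1}\cdot\frac{0.9}{2.1}\cdot\frac dK\ge\frac d{3K}.\qquad∎$$

### A.7. Proof of Proposition 4.2

Here $v_t=\sin W_{t-1}+\xi_t$. Thus $\mu_t=\sin W_{t-1}$, $\Sigma_t=1$ and $1\le\Gamma_t\le2$. Conditions (C1) and (C2) are immediate, and (C4) follows from Theorem 3.4.

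Put $\alpha=\gamma/(1+\lambda)$, so that $W_t=W_{t-1}-\alpha\tilde V_t$. By Lemma A.1,
$$\mu_{t+1}-\sin(a_t-s_t\xi_t)\to0\quad\text{in }L^2,$$
where $s_t=\alpha\Gamma_t^{-1/2}\ge\alpha/\sqrt2$ and $a_t=W_{t-1}-s_t\eta_t$ are $\mathcal F_{t-1}$-measurable. For fixed $a$ and $s$, the Gaussian characteristic function gives
$$\operatorname{Var}\sin(a-s\xi)=\tfrac12(1-e^{-s^2})(1+e^{-s^2}\cos2a)\ge\tfrac12(1-e^{-s^2})^2.$$
So for any uniformly bounded $\mathcal F_{t-1}$-measurable variables $y_t$,
$$\liminf_t\mathbb E(\mu_{t+1}-y_t)^2\ge\tfrac12(1-e^{-\alpha^2/2})^2.$$

Taking $y_t=\mu_t$ proves the first claim. Taking $y_t=\bar\mu_t$ and using $\eta_{t+1}=\frac t{t+1}(\mu_{t+1}-\bar\mu_t)$ gives $\liminf_t\mathbb E\eta_t^2>0$. The second claim now follows from $\Delta_t^{\rm bias}=-\alpha b_t$ and Lemma A.1. ∎

### A.8. Proof of Theorem 5.1

**Lemma A.2 (Sparre Andersen, 1954).** *Consider i.i.d. real steps with a symmetric continuous distribution. The probability that the first $q$ partial sums are all nonpositive is $\binom{2q}q4^{-q}$.*

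This number equals $\mathbb E\sin^{2q}\theta$ for $\theta$ uniform on $[0,\pi/2]$. Put
$$f(y)=(1+(\kappa_0-1)y)^{-1/2},\qquad F=\mathbb Ef(\sin^2\theta),$$
so that $\Lambda(\kappa_0)=(\kappa_0-1)F^2$.

**Sliding blocks.** Take integers $k,w\ge2$, and set $N=k^2w$ and $d=N+w-1$. For $j\le N$, let $x_j\in\mathbb R^d$ equal $1/w$ on coordinates $j,\dots,j+w-1$ and zero elsewhere. Put $B_j=\sum_{i\le j}x_ix_i^\top$. This matrix is positive semidefinite, and its entries are nonnegative with row sums at most $1$. Hence $0\preceq B_j\preceq I$.

Let $c_j=\mathbf 1^\top f(B_j)x_j$. We claim that
$$\liminf_{k\to\infty}\ \liminf_{w\to\infty}\ \frac1N\sum_{j\le N}c_j\ge F. \tag{9}$$

**Moments.** We have $\mathbf 1^\top x_j=1$ and $x_i^\top x_j=p(i-j)$, where $p(l)=(w-|l|)_+/w^2$. This is the law of the difference of two independent uniform elements of $\{1,\dots,w\}$. Expanding the power,
$$\mathbf 1^\top B_j^qx_j=\sum_{1\le i_1,\dots,i_q\le j}p(i_1-j)\,p(i_2-i_1)\cdots p(i_q-i_{q-1}).$$
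This is the probability that a walk with step law $p$, started at $j$, stays in $[1,j]$ for $q$ steps.

If $j>kw$ and $q\le k$, the walk cannot cross the lower end. The probability is then independent of $j$, and it equals the probability that $q$ partial sums are all nonpositive. As $w\to\infty$, the steps divided by $w$ converge in law to the symmetric triangular distribution. The boundary of the event has probability zero under this limit. By Lemma A.2, every polynomial $P$ of degree at most $k$ therefore satisfies
$$\mathbf 1^\top P(B_j)x_j\to\mathbb EP(\sin^2\theta)\qquad\text{uniformly in }kw<j\le N. \tag{10}$$

**Approximation.** With $\rho=1-1/\kappa_0$, we have $f(y)=\kappa_0^{-1/2}(1-\rho(1-y))^{-1/2}$. Truncating the binomial series at degree $k$ gives a polynomial within $\tau_k=\sqrt{\kappa_0}\,\rho^k$ of $f$ on $[0,1]$. Since $\|\mathbf 1\|\|x_j\|=\sqrt{d/w}\le k+1$, (10) yields
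$$c_j\ge F-(k+2)\tau_k-o(1)\qquad(w\to\infty),$$
uniformly in $j>kw$.

For $j\le kw$, the vector $f(B_j)x_j$ lies in the span of $x_1,\dots,x_j$. It has at most $(k+1)w$ nonzero coordinates and norm at most $w^{-1/2}$, so $|c_j|\le\sqrt{k+1}$. Thus
$$\liminf_{w\to\infty}\frac1N\sum_jc_j\ge\Big(1-\frac1k\Big)\big(F-(k+2)\tau_k\big)-\frac{\sqrt{k+1}}k.$$
Letting $k\to\infty$ proves (9).

**The stream.** Take $d_h=1$, an even $r$, and $T=r+N$. For $t\le r$, let every gradient be zero and every hidden state be $(-1)^t$. For $t=r+j$, let every hidden state be $1$, and set
$$v_t^i=m_{t-1}+\sqrt{\frac{t\,\epsilon_0(\kappa_0-1)}{n(t-1)}}\ x_j\qquad(i\le n).$$
Linear losses realize these gradients. By (1),
$$\Psi_r=\epsilon_0I,\qquad \Psi_{r+j}=\epsilon_0\big(I+(\kappa_0-1)B_j\big),$$
so $\kappa\le\kappa_0$.

In the window, $\Phi_t$ is a positive multiple of $\mathbf 1$. It tends to $\mathbf 1/(n+\lambda)$ as $r\to\infty$ for either choice of $D_t$, because the standardized hidden states tend to $1$. From (3),
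$$\Delta_{t}=-\gamma\,\|\Phi_t\|_F\sqrt{\nu_t\,\tfrac{t-1}t\,(\kappa_0-1)}\ f(B_j)x_j.$$
As $r\to\infty$, the ratio in the theorem therefore tends to
$$\frac{\kappa_0-1}N\Big\|\sum_jf(B_j)x_j\Big\|^2\ge(\kappa_0-1)\,\frac Nd\Big(\frac1N\sum_jc_j\Big)^2.$$
Since $N/d\ge k^2/(k^2+1)$, the first claim follows from (9) by taking $k$, then $w$, then $r$ large.

A smaller constant in Theorem 3.1 would pass to Theorem 3.5(c) through the proofs above. A smaller constant in Theorem 3.5(b) would pass to the Frobenius bound in (c), by taking $Z=W_T-W_r$ and applying Cauchy–Schwarz. So neither constant can be lowered.

**Diagonal normalization.** The diagonal entries of $B_j$ are at most $1/w$, so
$$\mathbf 1^\top f(\operatorname{diag}B_j)x_j\ge f(1/w)\to1.$$
The same computation then applies with $F$ replaced by $1$. ∎

### A.9. Proof of Proposition 5.2

Here $J_t=I$ and $Y_t=V_t$, so $\tilde V_t-V_t\to0$ in $L^2$.

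**Part (a).** For the norm bound, take orthonormal hidden states. Then $\|\Delta_t\|_F^2/\|\Phi_t\|^2=\gamma^2\|\tilde V_t\|_F^2$, whose mean tends to $\gamma^2nd$.

For the other two bounds, take $d_h=1$, so that $\Phi_t$ is a positive multiple of $H_t^\top$. Let $z_t=\Delta_{t-1}/\|\Delta_{t-1}\|$. If $\Delta_{t-1}$ is zero or undefined, let $z_t$ be a fixed unit vector.

- With $H_t^\top=\tilde V_t^\top z_t$, we get $\langle z_t,\Delta_t\rangle^2/\|\Phi_t\|_F^2=\gamma^2\|\tilde V_t^\top z_t\|^2$. Its mean tends to $\gamma^2n$.
- With $H_t^\top=\tilde V_t^+z_t$, where $+$ denotes the pseudoinverse, we get $\cos^2(z_t,\Delta_t)=\|Q(\tilde V_t)z_t\|^2$. Its mean tends to $n/d$, by the argument in Appendix A.5.

In both cases the displayed variable is uniformly integrable, and its limiting law has no atom at zero. Hence $\mathbb P(\Delta_t=0)\to0$, and the convention for $z_t$ does not affect the limits.

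**Part (b).** Conditions (C1)–(C3) are immediate. Condition (C4) follows from Theorem 3.4 and $\|\Phi_t\|^2\le1/(4\lambda)$.

Put $P_t=V_tV_t^\top(V_tV_t^\top+\lambda I)^{-1}$. Then $\Delta_t+\gamma P_t\to0$ in $L^2$. The $P_t$ are i.i.d., and rotation invariance gives $\mathbb EP_t=(\mathbb E\operatorname{tr}P_1/d)I$. The ratio therefore tends to
$$\frac{(\mathbb E\operatorname{tr}P_1)^2}{d\ \mathbb E\operatorname{tr}(P_1^2)}>0.$$
As $\lambda\to0$, $P_1$ tends to a projector of rank $n$. By bounded convergence, this expression tends to $n/d$. ∎
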